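# The Higher Nishimori Line Is an Exact Threshold for Dual Spin Correlations in Deformed Toric Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weakly measured deformed toric code is equivalent to an Ising model at inverse temperature $\beta$ whose bond energies are observed. We consider Gaussian measurements of strength $\Delta$. On the higher Nishimori line $\Delta=\beta$, the averaged square of the dual spin correlation function $\mu$ is known to equal $1$ at all distances. We ask whether this behavior survives any detuning from the line. On every finite graph, and for all $\beta,\Delta>0$, we prove the sharp inequality $\overline{\mu^{\beta/\Delta}}\le\overline{\mu}$. We also prove that $\overline{\mu^2}\le\overline{\mu}^{\,\kappa}$ for $\Delta<\beta$ and $\overline{\mu^2}\ge\overline{\mu}^{\,-\kappa}$ for $\Delta>\beta$, where $\kappa=\min\{1,2(\beta-\Delta)^2/(\beta\Delta)\}$. On the critical square lattice, the second moment therefore decays at least as a power law for every $\Delta<\beta_c$, and grows at least as a power law for every $\Delta>\beta_c$. The higher Nishimori point is thus the only point of the critical line where its scaling dimension vanishes. On the higher Nishimori line, the relative entropy of the record with a hidden defect, with respect to the record without it, equals the clean defect free energy. On tori that are sufficiently thin in one direction, the line is a sharp threshold for detecting a hidden domain wall, at every temperature. We do not prove long-range order of the ordinary Edwards–Anderson correlator.

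## I. Introduction

Decoding and measuring a quantum memory both lead to spin systems with random couplings [1]. Much of what is known exactly about such systems comes from the gauge symmetry of the Nishimori line [2]. For a deformed toric code under weak measurements, the relevant system is an Ising model conditioned on a noisy record of its bond energies. Numerics and field theory indicate a learning transition in this model, which meets the thermal transition at a tricritical point [3,4].

Patil, Pütz, Trebst, Zhu and Ludwig [5] found a second gauge-symmetric line in this phase diagram, the *higher Nishimori line* $\Delta=\beta$. They identified the tricritical point with the crossing of this line and the critical line $\beta=\beta_c$. Wiese, Das and Nahum [6] studied the same symmetry by an epsilon expansion and by simulation. It has since been extended to Potts models [7] and to other quantum codes [8].

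One exact result of Ref. [5] concerns the dual spin correlation function $\mu$. Following Merz and Chalker [9], it shows that $\overline{\mu^q}=\overline{\mu^{2-q}}$ on the line. In particular $\overline{\mu^2}=1$, and the scaling dimension $\eta_2$ of the second moment vanishes at the higher Nishimori point.

The symmetry cannot tell whether these properties belong to one point or to a whole stretch of the critical line. If the point attracted its neighbors under renormalization, they would share its exponents. The published evidence against this is numerical or perturbative [3,6]. In this work we ask:

*Does $\eta_2=0$ survive a small change of the measurement strength?*

We prove that it does not, in either direction. An elementary monotonicity argument gives $\overline{\mu^2}\le1$ for $\Delta<\beta$ and $\overline{\mu^2}\ge1$ for $\Delta>\beta$. This recalls the crossover between order parameters at the ordinary Nishimori line [10]. Monotonicity, however, cannot separate a change of amplitude from a change of exponent.

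To obtain the exponent, we hide a defect in the measured configuration and condition on that configuration. The record then becomes a product of Gaussians with an exact reflection symmetry, and Borell's reverse hypercontractivity [11,12] carries this symmetry off the line. The reflection is a conditional form of the symmetry used in Refs. [5,9], and is related to the exchange of two replicas in cluster algorithms [13]. Reverse hypercontractivity has been applied to hypothesis testing before [14].

### Summary of results

All results concern Gaussian measurements. An overline denotes the average over outcomes.

#### Moments of the dual spin correlation function

On every finite graph, and throughout the learning phase diagram,

$$\overline{\mu^{\beta/\Delta}}\le\overline{\mu}.$$

The right-hand side is the dual correlator of the unmeasured model. The order $\beta/\Delta$ cannot be improved in general (Theorem 1).

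#### Sign change of $\eta_2$ at the higher Nishimori point

For plaquettes at distance $r$ on the critical square lattice,

$$\overline{\mu^2}\lesssim r^{-\kappa/4}\quad(\Delta<\beta_c),\qquad \overline{\mu^2}\gtrsim r^{\kappa/4}\quad(\Delta>\beta_c),$$

with an explicit $\kappa>0$ (Theorem 2 and Table I).

#### Detection of a hidden defect

On the line, the relative entropy between the records with and without a defect is exactly the clean defect free energy. On sufficiently thin tori, the Bayes decoder finds a hidden domain wall with probability tending to $0$, $\tfrac12$ or $1$, according as $\Delta<\beta$, $\Delta=\beta$ or $\Delta>\beta$ (Theorem 3).

Section II introduces the model and Sec. III the reflection symmetry. Section IV states the moment inequalities, and Sec. V treats domain walls in general dimension. Section VI discusses what remains open. The remaining derivations are in the appendices, the last of which extends Theorems 1 and 2 to Potts models.

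## II. The Setup

Let $E$ be a finite set of bonds, and let $\mathcal C$ be a subgroup of $\{\pm1\}^E$ under componentwise multiplication. For the Ising model on a finite graph, $\mathcal C$ is the set of bond configurations $c_{ij}=\sigma_i\sigma_j$, with free, periodic or plus boundary conditions. Gauge theories and multi-spin models give other subgroups.

Fix $\beta,\Delta>0$. A configuration $c\in\mathcal C$ is drawn with weight $\exp(\beta\sum_e c_e)$, and the observer receives

$$m_e=c_e+z_e/\sqrt\Delta ,\tag{1}$$

where the $z_e$ are independent standard Gaussians. The posterior is an Ising measure with couplings $n_e=\beta+\Delta m_e$.

A *defect* is a set of bonds $\mathcal L$. Put $\ell_e=-1$ on $\mathcal L$ and $\ell_e=1$ elsewhere. We assume that the coset $\mathcal C'=\ell\,\mathcal C$ differs from $\mathcal C$. Define

$$Z(n)=\sum_{c\in\mathcal C}e^{n\cdot c},\qquad Z'(n)=\sum_{c\in\mathcal C'}e^{n\cdot c},\qquad \mu=\frac{Z'(n)}{Z(n)}.\tag{2}$$

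If $\mathcal L$ is the set of bonds crossed by a dual path between two plaquettes, then $\mu$ is the dual spin correlation function of Ref. [5], in the sense of Refs. [15,16]. Since $|\ln\mu|\le2\sum_{e\in\mathcal L}|n_e|$, all its moments are finite. We write its unmeasured value as

$$M=\frac{Z'(\beta\mathbf 1)}{Z(\beta\mathbf 1)}=e^{-\mathcal F},\tag{3}$$

so that $\mathcal F$ is the clean free energy of the defect.

Let $P$ be the law of the record. Let $P'$ be its law when $c$ is instead drawn from $\mathcal C'$, with the same Boltzmann weight. In the toric code, $P'$ is the Born distribution when a string operator on $\mathcal L$ has acted before the deformation. The densities of $n$ under $P$ and $P'$ are

$$\varphi(n)\frac{Z(n)}{Z(\beta\mathbf 1)},\qquad \varphi(n)\frac{Z'(n)}{Z'(\beta\mathbf 1)},\qquad \varphi(n)=\prod_e\frac{e^{-(n_e-\beta)^2/(2\Delta)-\Delta/2}}{\sqrt{2\pi\Delta}}.\tag{4}$$

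We use three averages:

- The overline is the average under $P$.
- $\mathbb E'$ is the joint average over $c\in\mathcal C'$ and its record.
- $\mathbb E_c$ is the average over the record at fixed $c$.

By Eq. (4), $dP'/dP=\mu/M$. Hence $\overline\mu=M$ and, more generally,

$$\overline{\mu^{q}}=M\,\mathbb E'[\mu^{q-1}].\tag{5}$$

Records of strengths $\Delta_1<\Delta_2$ can be coupled by adding independent Gaussian noise, of variance $\Delta_1^{-1}-\Delta_2^{-1}$, to the stronger record. At fixed $c$, the two noise vectors in Eq. (1) are then standard Gaussian with correlation

$$\lambda=\sqrt{\Delta_1/\Delta_2}.\tag{6}$$

The added noise does not depend on $c$, and $M/\mu$ is the likelihood ratio $dP/dP'$. The two dual correlators therefore satisfy

$$\mu_1^{-1}=\mathbb E'\big[\mu_2^{-1}\,\big|\,m^{(1)}\big].\tag{7}$$

## III. The Defect Sector on the Higher Nishimori Line: A Reflection Symmetry

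From now on, $\nu$ denotes the dual correlator at $\Delta=\beta$.

**Proposition.** *For every fixed $c\in\mathcal C'$, the variables $\nu$ and $1/\nu$ have the same law under $\mathbb E_c$.*

To see this, note that on the line the couplings $n_e$ are independent Gaussians of mean $\beta(1+c_e)$ and variance $\beta$. They are centered on every bond with $c_e=-1$. The reflection $n_e\mapsto c_en_e$ therefore preserves their law. Since $c\,\mathcal C=\mathcal C'$ and $c\,\mathcal C'=\mathcal C$, this reflection exchanges $Z$ and $Z'$, which proves the claim.

Together with Eq. (5) at $q=0$, the Proposition gives

$$\mathbb E_c\ln\nu=0\quad\text{for all }c\in\mathcal C',\qquad \mathbb E'\nu=\mathbb E'\nu^{-1}=\frac1M.\tag{8}$$

The second identity reproduces $\overline{\nu^2}=1$ [5], and hence shows $M\le1$. The first evaluates the relative entropy of the two records on the line:

$$D_1(P'\Vert P)=\mathbb E'\ln\frac{\nu}{M}=\mathcal F.\tag{9}$$

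After averaging over $c$, the Proposition reduces to the known symmetry $q\to2-q$. We need its validity for each $c$ separately. The averaged record inherits the long-range correlations of the Ising model, while the conditioned record is a product measure.

## IV. Exact Results Away from the Line

### A. Bounds on the measurement-averaged moments

We measure the detuning by

$$\theta=\frac\beta\Delta,\qquad \delta=1-\frac{\min(\beta,\Delta)}{\max(\beta,\Delta)}.$$

**Theorem 1.** *For every $\mathcal C$ and $\mathcal L$, and all $\beta,\Delta>0$,*

$$\overline{\mu^q}\le M\qquad\text{for all }q\text{ between }1\text{ and }\theta.\tag{10}$$

*Moreover,*

$$\overline{\mu^{2/(1-\delta^2)}}\le1\quad(\Delta\le\beta),\qquad \overline{\mu^{2/(1+\delta^2)}}\ge1\quad(\Delta\ge\beta).\tag{11}$$

The derivation is in Appendix A.

The range of $q$ in Eq. (10) is optimal. For a single bond with $\mathcal C=\{+1\}$ we have $\mu=e^{-2n}$, and a Gaussian integral gives

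$$\overline{\mu^q}/M=e^{2(q-1)(q\Delta-\beta)}.$$

This equals $1$ at $q=\theta$, and exceeds $1$ outside the stated range.

As $\beta\to0$, the endpoints of the range become $q=0$ and $q=1$. These are the two moments that equal $1$ on the ordinary Nishimori line [9].

### B. The second moment and its scaling dimension

**Theorem 2.** *Let*

$$\kappa=\min\Big\{1,\ \frac{2(\beta-\Delta)^2}{\beta\Delta}\Big\}.\tag{12}$$

*For every $\mathcal C$ and $\mathcal L$, and all $\beta,\Delta>0$,*

$$\overline{\mu^2}\le M^{\kappa}\quad(\Delta\le\beta),\qquad \overline{\mu^2}\ge M^{-\kappa}\quad(\Delta\ge\beta).\tag{13}$$

This is also derived in Appendix A. No constant in Eq. (13) depends on the size of the system or of the defect.

Now take a box $\Lambda\subset\mathbb Z^2$ with free boundary conditions, and two plaquettes at distance $r$. By Kramers–Wannier duality [15], $M$ is a spin correlation function on the dual box with plus boundary conditions. At $\beta_c=\frac12\ln(1+\sqrt2)$, its limit as $\Lambda\uparrow\mathbb Z^2$ lies between two positive multiples of $r^{-1/4}$ [17,18]. Theorem 2 then answers our question.

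**Corollary.** *On the square lattice at $\beta=\beta_c$, there is a constant $C$ such that, for all $r\ge1$,*

$$
\begin{aligned}
\limsup_{\Lambda\uparrow\mathbb Z^2}\ \overline{\mu^2}&\le C\,r^{-\kappa/4} &&\text{if }\Delta<\beta_c,\\
\overline{\mu^2}&=1 &&\text{if }\Delta=\beta_c,\\
\liminf_{\Lambda\uparrow\mathbb Z^2}\ \overline{\mu^2}&\ge C^{-1}r^{\kappa/4} &&\text{if }\Delta>\beta_c .
\end{aligned}\tag{14}
$$

Table I expresses these bounds through the exponents defined by $\overline{\mu^q}\sim r^{-2\eta_q}$ and $\overline{\ln\mu}\sim-2\eta_{\rm typ}\ln r$. Its last row follows from Jensen's inequality, $\overline{\ln\mu}\le q^{-1}\ln\overline{\mu^q}$, with $q=\min(1,\theta)$. The underlying inequalities do not assume that the exponents exist.

**Table I.** Dual spin exponents on the critical line of the square lattice.

| exponent | $\Delta<\beta_c$ | $\Delta=\beta_c$ | $\Delta>\beta_c$ |
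|---|---|---|---|
| $\eta_{q}$ at $q=\beta_c/\Delta$ | $\ge1/8$ | $1/8$ | $\ge1/8$ |
| $\eta_2$ | $\ge\kappa/8>0$ | $0$ | $\le-\kappa/8<0$ |
| $\eta_{\rm typ}$ | $\ge1/8$ | $\ge1/8$ | $\ge\Delta/(8\beta_c)$ |

### C. Rényi divergences and posterior odds

The Rényi divergence of order $q$ between the two records is

$$D_q(P'\Vert P)=\frac1{q-1}\ln\overline{(\mu/M)^q}.$$

Equation (10) thus extends the identity (9) to the whole phase diagram:

$$D_{\beta/\Delta}(P'\Vert P)\le\mathcal F\quad(\Delta\le\beta),\qquad D_{\beta/\Delta}(P'\Vert P)\ge\mathcal F\quad(\Delta\ge\beta).\tag{15}$$

Suppose that the defect is allowed to occur with its Boltzmann weight. Then $M$ is its prior odds and $\mu$ its posterior odds. Equations (5) and (10) give $\mathbb E'\mu^{\theta-1}\le1$. By Markov's inequality, for every $K\ge1$,

$$P'(\mu\ge K)\le K^{-(\theta-1)}\quad(\Delta<\beta),\qquad P'(\mu\le K^{-1})\le K^{-(1-\theta)}\quad(\Delta>\beta).\tag{16}$$

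On the weak side of the line, a defect that is really present rarely becomes the strongly favored hypothesis. On the strong side it is rarely rejected with confidence, however small its prior odds were.

## V. Domain Walls in $D$-Dimensional Ising Models

Consider a cube of side $L$ in dimension $D\ge2$, with plus boundary conditions. Let the defect reverse the boundary spins on the lower half. Then $\mathcal F=(\tau+o(1))L^{D-1}$, where the surface tension $\tau$ is positive for all $\beta>\beta_c(D)$ [19,20].

Theorem 2 therefore divides the ferromagnetic phase along $\Delta=\beta$. The second moment $\overline{\mu^2}$ is exponentially small in $L^{D-1}$ for $\Delta<\beta$, and exponentially large in $L^{D-1}$ for $\Delta>\beta$.

In thin geometries the line also separates the behavior of typical records. The Bayes decoder announces a defect when $\mu>1$, so $P'(\mu>1)$ is its probability of detection.

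**Theorem 3.** *Consider the Ising model, without fixed spins, on a finite graph of maximal degree $d$. Suppose that the graph contains $N\ge1$ vertex-disjoint cycles of length at most $w\ge3$, no two of which are joined by a bond. Suppose that each cycle contains an odd number of bonds of $\mathcal L$. Then*

$$
P'(\mu>1)\ \begin{cases}\le\varepsilon,&\Delta<\beta,\\ =\tfrac12,&\Delta=\beta,\\ \ge1-\varepsilon,&\Delta>\beta,\end{cases}
\qquad \varepsilon=\exp\big(-A\,N\,e^{-Bw\ln^2w}\big).\tag{17}
$$

*Here $B$ depends only on $\beta$ and $d$. For $\Delta\ne\beta$, the constant $A>0$ depends only on $\beta/\Delta$.*

The derivation is in Appendix B.

For example, take a torus of side $w$ in one direction and side $L$ in the other $D-1$. Let the defect make the short direction antiperiodic. There are $N=\lfloor L/2\rfloor^{D-1}$ suitable straight cycles. Hence $\varepsilon\to0$ as $L\to\infty$, both for fixed $w$ and whenever $w\ln^2w=o(\ln L)$. The threshold lies exactly at $\Delta=\beta$, for every temperature and every such thickness.

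## VI. Discussion and Outlook

The higher Nishimori symmetry constrains the model well beyond the line on which it holds. On the critical square lattice, it forces $\eta_2$ to change sign exactly at $\Delta=\beta_c$. If $\eta_2$ is a property of the renormalization-group fixed point, as it is treated in Ref. [5], then no other point of the critical line flows to the higher Nishimori point. This inference needs no expansion and no simulation.

Our results do not establish the full tricritical picture. Moments of $\mu$ may be dominated by rare records, and we have not proved that $\overline{\langle\sigma_i\sigma_j\rangle^2}$ has long-range order for every $\Delta>\beta_c$. The expected flow to the unmeasured Ising point [3,4] would give $\eta_2=1/4$ for all $\Delta<\beta_c$. Our bound vanishes quadratically at $\beta_c$, so it does not show that the exponent jumps. Theorem 3 also remains open for domain walls in cubes.

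Finally, the reflection symmetry suggests a numerical tool. For Gaussian measurements, $\mathbb E'\ln\mu$ vanishes at $\Delta=\beta$ in every finite system. Its zero could be used to locate the emergent higher Nishimori point of the binary protocol, which our proofs do not cover.

## Appendix A: Derivation of the Moment Inequalities

### 1. Reverse hypercontractivity

For a positive function $f$ of a standard Gaussian vector, put $\Vert f\Vert_p=(\mathbb Ef^p)^{1/p}$ for $p\neq0$, and $\Vert f\Vert_0=\exp\mathbb E\ln f$. Define

$$U_\lambda f(z)=\mathbb E\,f\big(\lambda z+\sqrt{1-\lambda^2}\,z'\big),$$

where $z'$ is an independent standard Gaussian vector. Borell's inequality [11,12] states that, in every dimension,

$$\Vert U_\lambda f\Vert_{p'}\ge\Vert f\Vert_{p}\qquad\text{if } p'\le p<1\text{ and }1-p=\lambda^2(1-p').\tag{A1}$$

We write $\Vert\cdot\Vert_{p,c}$ for these quantities under $\mathbb E_c$.

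In the next two subsections, the record of strength $\Delta$ is coupled to a record of strength $\beta$ as in Sec. II. Their dual correlators are $\mu$ and $\nu$. For $\Delta=\beta$, both theorems follow from Eq. (8).

### 2. Weak measurements

Let $\Delta<\beta$, so that $\theta>1$. The record $m$ of strength $\Delta$ is the noisier one, and $\lambda^2=1/\theta$ by Eq. (6).

For $c\in\mathcal C'$, put $h_c(m)=\mathbb E_c[\nu^{-1}\mid m]$. As a function of the noise, $h_c$ is $U_\lambda$ applied to $\nu^{-1}$. By Eq. (7) and the tower property,

$$\mu^{-1}=\mathbb E'[h_c(m)\mid m].$$

For $s>0$ the function $x\mapsto x^{-s}$ is convex, so

$$\mathbb E'\mu^s\le\mathbb E'\big[\mathbb E_c\,h_c^{-s}\big].\tag{A2}$$

Equation (A1) with $p'=-s$ gives

$$\mathbb E_c\,h_c^{-s}\le\Vert\nu^{-1}\Vert_{p,c}^{-s},\qquad p=1-\frac{1+s}{\theta}.\tag{A3}$$

We use two values of $s$. For $s_0=\theta-1$ we have $p=0$, and the right-hand side equals $1$ by Eq. (8). For $s_1=2\theta-1$ we have $p=-1$. Thus

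$$\mathbb E_c\,h_c^{-s_0}\le1,\qquad \mathbb E_c\,h_c^{-s_1}\le(\mathbb E_c\nu)^{2\theta-1}.\tag{A4}$$

The first bound, with Eqs. (A2) and (5), gives $\overline{\mu^\theta}\le M$. Since $\overline\mu=M$, Hölder's inequality gives Eq. (10) for $1\le q\le\theta$.

Next take $\alpha=1/(2\theta-1)\in(0,1)$ and $s=(1-\alpha)s_0+\alpha s_1$. Hölder's inequality and Eq. (A4) give

$$\mathbb E_c\,h_c^{-s}\le\mathbb E_c\nu .$$

The right-hand side is linear in the conditional law, so it can be averaged over $c$ exactly. By Eqs. (A2) and (8), $\mathbb E'\mu^s\le1/M$. Equation (5) turns this into

$$\overline{\mu^{q_+}}\le1,\qquad q_+=1+s=\frac{2\theta^2}{2\theta-1}=\frac{2}{1-\delta^2}.\tag{A5}$$

This is the first part of Eq. (11).

It remains to bound the second moment. If $\theta\ge2$, then $\kappa=1$ and Eq. (10) already gives $\overline{\mu^2}\le M$. If $1<\theta<2$, then

$$\kappa=\frac{2(\theta-1)^2}{\theta},\qquad 2=\kappa\,\theta+(1-\kappa)\,q_+ .$$

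Hölder's inequality between the orders $\theta$ and $q_+$ gives $\overline{\mu^2}\le M^\kappa$. This is the first part of Eq. (13).

### 3. Strong measurements: the moment of order $\theta$

Let $\Delta>\beta$, so that $\theta<1$. Now the record $\tilde m$ of strength $\beta$ is the noisier one, and $\lambda^2=\theta$.

Put $h_c(\tilde m)=\mathbb E_c[\mu^{-1}\mid\tilde m]$, which is $U_\lambda$ applied to $\mu^{-1}$. Equation (7) gives

$$1=\mathbb E'[\nu/\mu]=\mathbb E'\big[\mathbb E_c(\nu h_c)\big].$$

Fix $0\le t<1-\theta$. The reverse Hölder inequality, which is Jensen's inequality when $t=0$, and Eq. (A1) give

$$\mathbb E_c(\nu h_c)\ge\Vert\nu\Vert_{t,c}\,\Vert h_c\Vert_{-t/(1-t),\,c}\ge\Vert\nu\Vert_{t,c}\,\Vert\mu^{-1}\Vert_{p,c},\qquad p=1-\frac{\theta}{1-t}.$$

Here $0<p<1$. Averaging over $c$, and using the concavity of $x\mapsto x^p$, we obtain

$$\mathbb E'\mu^{-p}\le\Big(\mathbb E'\Vert\mu^{-1}\Vert_{p,c}\Big)^p\le\Big(\min_{c\in\mathcal C'}\Vert\nu\Vert_{t,c}\Big)^{-p}.\tag{A6}$$

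For $t=0$, the right-hand side equals $1$ by Eq. (8), and $p=1-\theta$. Equation (5) then gives $\overline{\mu^\theta}\le M$. Hölder's inequality gives Eq. (10) for $\theta\le q\le1$.

### 4. Strong measurements: the lower bounds

The lower bounds follow from the upper bounds by Nishimori's gauge averaging [2]. Put $a=\sqrt\Delta$, $b=\beta/\sqrt\Delta$ and $n=au$. By Eq. (4), $u$ has density proportional to $Z(au)\exp(b\sum_eu_e)$ with respect to the standard Gaussian measure $\gamma$.

The measure $\gamma$ and the functions $Z$, $Z'$ are invariant under $u_e\mapsto c_eu_e$ for every $c\in\mathcal C$. Averaging over these transformations gives

$$\overline{\mu^q}=\frac1{\mathcal N}\int Z(au)Z(bu)\,\mu(au)^q\,d\gamma,\qquad \mathcal N=\int Z(au)Z(bu)\,d\gamma .$$

At the same $\beta$ and the strength $\Delta^*=\beta^2/\Delta$, the same formula holds with $a$ and $b$ exchanged. The substitution $u_e\mapsto\ell_eu_e$ shows that

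$$\frac1{\mathcal N}\int Z(au)Z(bu)\,\mu(au)\mu(bu)\,d\gamma=\frac1{\mathcal N}\int Z'(au)Z'(bu)\,d\gamma=1 .$$

For $q,q^*>1$ with $1/q+1/q^*=1$, Hölder's inequality therefore gives

$$\Big(\overline{\mu^q}\,\big|_{\Delta}\Big)^{1/q}\Big(\overline{\mu^{q^*}}\,\big|_{\Delta^*}\Big)^{1/q^*}\ge1 .\tag{A7}$$

If $\Delta>\beta$, then $\Delta^*<\beta$, and the two strengths have the same $\delta$ and $\kappa$. Taking $q^*=2/(1-\delta^2)$ and using Eq. (A5) proves the second part of Eq. (11). Taking $q^*=2$ proves the second part of Eq. (13). This completes Theorems 1 and 2.

## Appendix B: Derivation of the Detection Threshold

On the line, $\ln\nu$ is symmetric under $P'$ by the Proposition. It vanishes only on the zero set of $Z-Z'$, which is a nonzero analytic function. Hence $P'(\nu>1)=1/2$.

To leave the line, we first show that $\xi=\ln\nu$ has large fluctuations for every fixed $c\in\mathcal C'$.

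Call the cycles $\Gamma_1,\dots,\Gamma_N$. Let $\partial\Gamma_k$ be the set of bonds outside $\Gamma_k$ with an endpoint on $\Gamma_k$. Say that $\Gamma_k$ is *good* if

$$|n_e|\ge\tfrac12\ln(4w)\ \text{ on }\Gamma_k,\qquad |n_e|\le\frac1{4dw}\ \text{ on }\partial\Gamma_k .$$

At fixed $c$, the couplings are independent Gaussians of variance $\beta$ and mean $0$ or $2\beta$. Each cycle is therefore good with probability at least $\rho=e^{-Bw\ln^2w}$, for a suitable $B=B(\beta,d)$.

Put $\Pi_k=\prod_{e\in\Gamma_k}\tanh n_e$. On a good cycle, $|\Pi_k|\ge(1-\frac1{2w})^w\ge\frac12$. Deleting the bonds of $\partial\Gamma_k$ changes each of $\ln Z$ and $\ln Z'$ by at most $1/4$. It also isolates the cycle, which carries an odd number of defect bonds. Hence

$$\xi=\ln\frac{1-\Pi_k}{1+\Pi_k}+\xi_k^{\rm rest}+R_k,\qquad |R_k|\le\tfrac12,\tag{B1}$$

where $\xi_k^{\rm rest}$ does not depend on the couplings of $\Gamma_k$.

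Since $c\in\mathcal C'$, the product of $c_e$ around each cycle is $-1$. We can thus choose a bond $e_k\in\Gamma_k$ with $c_{e_k}=-1$, and its coupling is centered. Let $\mathcal G$ be generated by the magnitudes $|n_{e_k}|$ and by all the other couplings. Given $\mathcal G$, the good cycles are known, and the signs $\epsilon_k=-\operatorname{sgn}\Pi_k$ are independent and uniform.

On a good cycle, Eq. (B1) shows that changing $\epsilon_k$ from $-1$ to $+1$ increases $\xi$ by at least $2\ln3-1>1$, whatever the other signs are. Reveal the signs one at a time. The martingale increments of $\xi$ have the form $\epsilon_ky_k$, where $y_k$ depends only on $\mathcal G$ and the earlier signs, and $y_k\ge1/2$ on good cycles. Integrating out the signs in reverse order gives, for all real $p$,

$$\mathbb E_c[e^{p\xi}\mid\mathcal G]\ge e^{p\,\mathbb E_c[\xi\mid\mathcal G]}\cosh(p/2)^{N_{\rm good}},$$

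where $N_{\rm good}$ is the number of good cycles. Jensen's inequality and $\mathbb E_c\xi=0$ now yield

$$\mathbb E_c\,\nu^p\ge\cosh(p/2)^{\rho N}\qquad\text{for all }c\in\mathcal C'.\tag{B2}$$

For $\Delta<\beta$, take $s=(\theta-1)/2$ in Eqs. (A2) and (A3). Then $p=(\theta-1)/(2\theta)>0$ and $s/p=\theta$. Equation (B2), applied at $-p$, gives

$$P'(\mu\ge1)\le\mathbb E'\mu^s\le\cosh(p/2)^{-\theta\rho N}.$$

For $\Delta>\beta$, take $t=(1-\theta)/2$ in Eq. (A6), with the corresponding $p=1-\theta/(1-t)$. Equation (B2), applied at $t$, gives

$$P'(\mu\le1)\le\mathbb E'\mu^{-p}\le\cosh(t/2)^{-(p/t)\rho N}.$$

Both bounds have the form stated in Eq. (17), which proves Theorem 3.

## Appendix C: Potts and Other Abelian Models

Theorems 1 and 2 hold, with the same constants, in the following setting. Let $G$ be a finite abelian group, written additively. Let $v(j)$, $j\in G$, be vectors spanning a Euclidean space, such that $v(j)\cdot v(j')$ depends only on $j-j'$. Let $\mathcal C$ be a subgroup of $G^E$, and let $\mathcal C'=\ell+\mathcal C$ be a different coset.

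The Boltzmann weight is $\exp[\beta\sum_e v(0)\cdot v(c_e)]$, and the record is $m_e=v(c_e)+z_e/\sqrt\Delta$, with standard Gaussian vectors $z_e$. Put $n_e=\beta v(0)+\Delta m_e$, and replace $n\cdot c$ by $\sum_en_e\cdot v(c_e)$ in Eq. (2). Orthonormal vectors $v(j)$ give the Potts model.

Since $|v(j)|$ is constant, Eqs. (5)–(7) are unchanged. For each $i\in G$, the two maps

$$v(j)\mapsto v(i-j),\qquad v(j)\mapsto v(i+j)$$

preserve inner products, so they extend to orthogonal transformations.

Apply the first map on each bond, with $i=c_e$. On the line it fixes the mean $\beta[v(0)+v(c_e)]$ of $n_e$, and hence preserves its law. It exchanges $Z$ and $Z'$, because $c-\mathcal C=\mathcal C'$ and $c-\mathcal C'=\mathcal C$. This proves the Proposition in the present setting.

The second map replaces the sign changes in Appendix A 4, both for elements of $\mathcal C$ and for $\ell$. No other step of Appendix A uses that the spins are binary.
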